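# Limits of safe adaptive control when two moments of the noise are known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control can guarantee chance constraints for a linear system with bounded parametric uncertainty from only the mean and covariance of the noise sequence. We ask how much performance a learning scheme can recover while keeping this guarantee. We consider arbitrary deterministic controllers that are safe for every white noise law, and measure their regret over $T$ steps under Gaussian noise, against the best finite-memory affine policy for the known model. Costs are quadratic with a set-point, the noise may be singular, and a strictly safe stabilizing feedback and an exciting input are available. For one joint state constraint and one joint input constraint, we construct a fully actuated four-state system on which every safe controller has linear regret, although the parameter can be safely estimated at the usual rate. For half-space constraints, we show that the optimal worst-case regret is of order $T^{3/4}$: a controller attains this order for every system in the class, and an eight-state example admits no better.

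## I. Introduction

Chance constraints let a controller cope with unbounded disturbances, and are particularly attractive when they can be certified from little information. Arcari, Iannelli, Carron and Zeilinger [1] obtain such a certificate for linear systems whose matrices depend on an unknown parameter in a polytope. Their model predictive control (MPC) scheme satisfies joint state and input chance constraints in closed loop, using only two moments of the noise sequence. A parameter estimate enters the cost, but the constraints are tightened for the whole polytope at all times. Their performance bound for i.i.d. noise contains a persistent model mismatch term, and the formal integration of online learning is left open.

Previous work suggests that learning should be cheap. Without constraints, the optimal regret of linear quadratic control is of order $\sqrt T$ [2]. With robust constraints and bounded i.i.d. noise, Li et al. [3] obtain $\tilde O(T^{2/3})$, and Schiffer and Janson [4] obtain $\tilde O(\sqrt T)$ for constrained scalar systems. Hutchinson, Jiang and Alizadeh [5] reach $\tilde O(\sqrt T)$ in any dimension for half-space chance constraints under Gaussian noise.

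In this paper, we show that the two-moment guarantee leads to different limits. We allow all deterministic causal controllers, and assume a strictly safe stabilizing feedback and an exciting input.

- With joint constraints of the form used in [1], linear regret can be unavoidable (Theorem 1).
- With half-space constraints, regret of order $T^{3/4}$ can be unavoidable (Theorem 2).
- With half-space constraints, regret $O(T^{3/4})$ against affine policies of any fixed memory is always attainable (Theorem 3).

The main idea is that uncorrelated noise need not be independent, so a large disturbance can be timed to follow the controller's decision. This makes a change of feedback gain costly. It can also make a reallocation of risk between constraints impossible. Unlike [5], we allow set-points and noise-free state equations, and both examples use these features. We are not aware of published regret bounds under a two-moment safety requirement.

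Linear regret for safe control has also been proved by Saligrama [6], for linear systems in which safety caps the information available about the model and the risk level vanishes with $T$. In our example, the risk levels are fixed and the parameter can be estimated to any accuracy. The obstruction is instead one of continuity, in the spirit of Lamport's principle for discrete decisions based on continuous data [7].

Section II formulates the problem. Section III constructs the two examples and the controller, and Section IV analyses them. The proof of the upper bound and three lemmas are in the Appendix.

### Notation

The $i$-th entry of a vector is $[x]_i$, and $\|\cdot\|$ is the Euclidean norm. A law is *standardized* if it has zero mean and identity covariance. A quadratic polynomial $q$ has the same expectation under all standardized laws, denoted by $\bar q$. For a random vector $Y$, we write

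$$\|Y\|_{L^\nu}=(\mathbb E\|Y\|^\nu)^{1/\nu},\qquad \|Y\|_*=\sup_{\|l\|=1}\big(\mathbb E(l^\top Y)^2\big)^{1/2}.$$

The latter satisfies the triangle inequality, $\|Y\|_*\le\|Y\|_{L^2}$, and $\|(Y_1,Y_2)\|_*^2\le\|Y_1\|_*^2+\|Y_2\|_*^2$.

## II. Problem formulation

We consider

$$x_{k+1}=A(\theta)x_k+B(\theta)u_k+B_ww_k,\qquad x_0=0, \tag{1}$$

where $\theta$ lies in a compact polytope $\Theta$, and $B_w$ is known and has full column rank. The matrices are affine in $\theta$. With $\zeta=(x,u)$, we can thus write $A(\theta)x+B(\theta)u=A_0x+B_0u+D(\zeta)\theta$, where $D$ is linear. All that is known about $W=(w_0,\dots,w_{T-1})$ is that its law is standardized. This is the noise model of [1] with a block-diagonal covariance.

The system is subject to finitely many chance constraints

$$\Pr(F_i\zeta_k\le\mathbf 1)\ge1-\epsilon_i,\qquad k=0,\dots,T-1, \tag{2}$$

with $\epsilon_i\in(0,1)$. A constraint is a *half-space* constraint if $F_i$ has one row, and *joint* otherwise.

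A controller $\pi$ is a sequence of Borel maps $u_k=\pi_k(x_0,\dots,x_k)$, which may depend on $T$. It is *safe* if (2) holds for every $\theta\in\Theta$ and every standardized law of $W$. This is the guarantee that [1] provides with Chebyshev-based reachable sets. The stage cost is

$$\ell(\zeta)=\|x-x_r\|_Q^2+\|u-u_r\|_R^2 .$$

**Assumption 1** *(Safe baseline).* There is a known gain $K$ with the following properties.

1. The matrices $A(\theta)+B(\theta)K$, $\theta\in\Theta$, have a common strict quadratic Lyapunov function.
2. For some $\gamma\in(0,1)$ and all $T$, the feedback $u=Kx$ is safe with $(1-\gamma)\mathbf 1$ in place of $\mathbf 1$ in (2).
3. $R\succ0$ and $Q\succeq cK^\top K$ for some $c>0$.

**Assumption 2** *(Excitation).* There is a known $L$-periodic sequence $v_k^\circ$ such that, for every $\theta\in\Theta$, the periodic orbit $\zeta_j^\circ$ of the noise-free system under $u_k=Kx_k+v_k^\circ$ satisfies

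$$\sum_{j=0}^{L-1}D(\zeta_j^\circ)^\top D(\zeta_j^\circ)\succ0 .$$

Assumption 2 holds, for instance, if all models are controllable and distinct parameters give distinct models. Widely spaced impulses in each input channel then give an orbit that spans the state-input space.

For the benchmark, fix a memory $H\ge1$ and consider the policies

$$u_k=Kx_k+M[w]_k,\qquad M[w]_k=M_0+\sum_{j=1}^HM_jw_{k-j}. \tag{3}$$

We call $M$ *admissible* at $\theta$ if the constraints (2) hold for every law of $\zeta$ having the steady-state mean and covariance produced by (3). Let $J(M,\theta)$ be the steady-state expected cost, and $J^*(\theta)$ its infimum over admissible $M$. The regret is

$$\mathcal R_T(\pi,\theta)=\mathbb E\sum_{k=0}^{T-1}\ell(\zeta_k)-TJ^*(\theta),\qquad W\sim\mathcal N(0,I). \tag{4}$$

As in [1], safety rests on two moments, while performance is assessed for i.i.d. noise.

## III. Construction of the examples and of the controller

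We use Cantelli's inequality throughout: a standardized scalar exceeds $t>0$ with probability at most $1/(1+t^2)$.

### A. A system with joint constraints

Let $x=(z,y)$ and $u=(a,b)$, with all four blocks in $\mathbb R^2$. The unknown parameter is an actuator gain $\theta\in[1/2,1]$:

$$z_{k+1}=\operatorname{diag}(\theta,1)\,a_k+w_k,\qquad y_{k+1}=z_k-b_k. \tag{5}$$

We require $\Pr(x_k\in\mathcal X)\ge0.94$ and $\Pr(u_k\in\mathcal U)\ge0.96$, where

$$\begin{aligned}
\mathcal X&=\{[y]_1\le4,\ [y]_2\le0.01\},\\
\mathcal U&=\{|[a]_1|\le1,\ -0.01\le[a]_2\le1,\ [b]_1\le0.01,\ [b]_2\le5\}.
\end{aligned}$$

The cost is $\ell=([a]_2-1)^2+10^{-4}(\|x\|^2+[a]_1^2+\|b\|^2)$.

The baseline $a=0$, $b=(0,[z]_2)$ leaves the first disturbance in the state and absorbs the second with the input. Its closed-loop matrix is nilpotent and independent of $\theta$. With $\gamma=0.01$, its risks are at most $1/(1+3.96^2)<0.06$ and $1/(1+4.95^2)<0.04$, so Assumption 1 holds. A constant nonzero $[a]_1$ gives Assumption 2.

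The feedback

$$a=(-1,1),\qquad b=([z]_1-4,\ 5) \tag{6}$$

assigns the two disturbances the other way round. It violates the state constraint only if $[w]_2>4.01$, and the input constraint only if $[w]_1>4.01+\theta$. It therefore satisfies (2) for all $\theta\ge0.9$. In steady state it has the form (3) with $H=1$, and its cost gives

$$J^*(1)\le10^{-4}(4+16+17+1+26+25)=0.0089. \tag{7}$$

### B. A system with half-space constraints

Let $u=(a,b,s)\in\mathbb R^3$, $\Theta=[-1,1]^2$, and

$$\begin{aligned}
z_{k+1}&=a_k+[w_k]_1,\\
y_{k+1}&=z_k+b_{k-1},\\
r_{k+1}&=[\theta]_1z_{k-1}+[\theta]_2z_k+[w_k]_2 .
\end{aligned} \tag{8}$$

This has the form (1) with $x_k=(z_k,y_k,r_k,z_{k-1},b_{k-1},s_{k-1},s_{k-2},s_{k-3})$. We impose four half-space constraints, one for each choice of signs:

$$\Pr(\pm y_k\pm r_k\le20+s_{k-3})\ge0.98. \tag{9}$$

The cost is $\ell=a^2+b^2/10+(20+s)^2$. Thus $a$ probes the system, $b$ compensates the measured disturbance, and $20+s$ is a margin bought in advance.

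Take $K=0$. The matrices $A(\theta)$ are strictly triangular in a common ordering of the states, so they share a diagonal Lyapunov function. With zero input, $y_k\pm r_k$ has variance at most $6$. Since $7\sqrt6<18$, Assumption 1 holds with $\gamma=0.1$. The input $a=1,0,1,0,\dots$ gives Assumption 2.

### C. An adaptive controller for half-space constraints

Consider any system satisfying Assumptions 1 and 2 with half-space constraints. The steady state under (3) is

$$\zeta_k^M=\mu(M,\theta)+\sum_{j\ge1}\Phi_j(M,\theta)w_{k-j},$$

where $\mu$ and $\Phi_j$ are affine in $M$. Since Cantelli's inequality is sharp (see [8]), $M$ is admissible exactly when, for all $i$,

$$g_i(M,\theta):=F_i\mu+\kappa_i\Big(\sum_j\|F_i\Phi_j\|^2\Big)^{1/2}-1\le0,\qquad \kappa_i=\sqrt{1/\epsilon_i-1}. \tag{10}$$

Let $M^*(\theta)$ minimize $J(\cdot,\theta)$ subject to (10). Extend $M^*$ outside $\Theta$ by composing it with the projection onto $\Theta$. Set $\eta=T^{-1/4}$, and let $M_\eta$ be the convolution of $M^*$ with a standard smooth mollifier of radius $\eta$.

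Scale $v^\circ$ so that its contribution to each $F_i\zeta_k$ is at most $\gamma$ for all $\theta$ and $k$, regardless of when it is switched off. This is possible by stability and preserves Assumption 2. With $N=L\lceil\eta^{-3}\rceil$, the controller applies $u_k=Kx_k+v_k$ as follows.

**Algorithm 1.**

1. For $k<N$, apply $v_k=v_k^\circ$.
2. For $0\le j<L$, let $\bar\zeta_j$ and $\bar d_j$ be the averages of $\zeta_k$ and $x_{k+1}-A_0x_k-B_0u_k$ over the times $k<N$ with $k\equiv j\pmod L$. Let $\hat\theta$ be the least-norm minimizer of $\sum_j\|\bar d_j-D(\bar\zeta_j)\vartheta\|^2$ over $\vartheta\in\Theta$. Set $\hat M=M_\eta(\hat\theta)$.
3. Let $\tilde w_j$ be the projection of $B_w^\dagger\big(x_{j+1}-A(\hat\theta)x_j-B(\hat\theta)u_j\big)$ onto the ball of radius $1/\eta$. For $k\ge N$, apply

$$v_k=\lambda_k\hat M[\tilde w]_k,\qquad \lambda_k=\min\{\eta\max(k-2N,0),\ 1-C_0\eta\}.$$

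The constant $C_0$ is fixed in the proof. For the finitely many $T$ with $N<H$ or $C_0\eta>1$, we use the baseline instead.

Feedback from projected residuals and slow policy changes are taken from [3], and scaling towards a safe policy is used in [5]. The smoothing of $M^*$ is what controls the dependence between $\hat\theta$ and later noise.

## IV. Analysis of closed-loop properties

Both lower bounds use the classical moment duality in Lemma 1. If a set has probability at most $\epsilon$ under all standardized laws, there is a quadratic polynomial $q\ge0$ with $q\ge1$ on the set and $\bar q\le\epsilon$. Moreover, every nonnegative quadratic polynomial $q$ and every random vector $Z$ satisfy

$$\mathbb E\,q(Z)\le\bar q\,\|(1,Z)\|_*^2. \tag{11}$$

### A. Joint constraints

**Theorem 1** *(Linear regret).* For the system of Section III-A and every $T\ge3$, every safe controller satisfies

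$$\mathcal R_T(\pi,1)\ge\frac T{20}-\frac18 .$$

*Proof.* Fix $1\le k\le T-2$ and, for now, any $\theta\in[1/2,1]$. Draw $h=(w_0,\dots,w_{k-2})$ from the standard Gaussian law. This determines $x_0,\dots,x_{k-1}$ and $u_{k-1}$. Write $a=a_{k-1}$. By safety, the event $\mathcal G=\{u_{k-1}\in\mathcal U\}$ has probability at least $0.96$.

*(i) Two tests.* We continue $h$ in two ways, with all noise after time $k-1$ set to zero:

- Test 1 uses $w_{k-1}=(t_1,0)$, where $t_1=4.02-\theta[a]_1$.
- Test 2 uses $w_{k-1}=(0,t_2)$, where $t_2=5.02-[a]_2$.

In test $i$, the sum $[b_k]_i+[y_{k+1}]_i=[z_k]_i$ exceeds the sum of the two corresponding bounds. Let $\mathcal I_i$ be the set of $h$ for which test $i$ gives $u_k\notin\mathcal U$. Outside $\mathcal I_i$, it must give $x_{k+1}\notin\mathcal X$.

Suppose that $m\in\{1,2\}$ of the tests violate the same constraint, of risk level $\epsilon$, each on an event of probability at least $p$ on which $|t_i|\le t$. Generate a noise sequence $Z$ by choosing one of these tests uniformly and drawing $h$ conditionally on its event. The block $(1,h)$ of $(1,Z)$ has squared $*$-norm at most $1/p$. The block $w_{k-1}$ has squared $*$-norm at most $t^2/m$, because the tests use different coordinates. Since $Z$ always causes a violation, (11) gives

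$$1\le\epsilon\,(1/p+t^2/m).$$

On $\mathcal G$ we have $|t_i|\le5.03$. Two facts follow.

- **(a)** The two tests cannot violate the same constraint on subsets of $\mathcal G$ that each have probability at least $0.46$, since $0.06\,(1/0.46+5.03^2/2)<1$.
- **(b)** $\Pr(\mathcal I_i\cap\{|t_i|\le4.52\})<1/4$, since $0.04\,(4+4.52^2)<1$.

*(ii) Continuity.* Let $\phi(\theta)=\Pr(\mathcal I_1)$. The states and inputs up to time $k-1$ are functions of $(z_1,\dots,z_{k-1})$ that do not involve $\theta$. Test 1 produces $z_k=(4.02,[a]_2)$ and $y_k=z_{k-1}-b_{k-1}$. Hence $\phi(\theta)$ is the probability that $(z_1,\dots,z_{k-1})$ lies in a fixed Borel set.

This vector has density $\prod_{j=0}^{k-2}\varphi\big(z_{j+1}-\operatorname{diag}(\theta,1)a_j\big)$, where $\varphi$ is the standard Gaussian density. The density is pointwise continuous in $\theta$, so $\phi$ is continuous by Scheffé's lemma. For $k=1$, $\phi$ is constant.

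*(iii) The value $1/2$ is excluded.* If $\phi(\theta)=1/2$, then $\mathcal G\cap\mathcal I_1$ and $\mathcal G\setminus\mathcal I_1$ both have probability at least $0.46$. One of $\mathcal G\cap\mathcal I_2$ and $\mathcal G\setminus\mathcal I_2$ has probability at least $0.48$. Either case contradicts (a).

At $\theta=1/2$, we have $|t_1|\le4.52$ on $\mathcal G$, so (b) gives $\phi(1/2)<0.29$. By the intermediate value theorem, $\phi(1)<1/2$.

*(iv) Cost at $\theta=1$.* We now have $\Pr(\mathcal G\setminus\mathcal I_1)\ge0.46$. By (a), $\Pr(\mathcal G\setminus\mathcal I_2)<0.46$, and hence $\Pr(\mathcal G\cap\mathcal I_2)>1/2$. On $\mathcal G\cap\{[a]_2\ge1/2\}$ we have $|t_2|\le4.52$. Fact (b) therefore gives $\Pr([a]_2<1/2)>1/4$, so that $\mathbb E\,\ell(\zeta_{k-1})\ge1/16$.

Summing over $k$ and using (7) yields $\mathcal R_T(\pi,1)\ge(T-2)/16-0.0089\,T$, which implies the claim. ∎

**Remark 1 (Role of dependent noise).** Apply the baseline with $[a]_1=-1$ for $N$ steps. This is safe, and the average $\hat\theta$ of $-[z_1]_1,\dots,-[z_N]_1$ has mean-square error $1/N$ under every standardized law.

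If safety were required only for independent $w_k$, one could switch to (6) whenever $\hat\theta\ge0.95$, changing $a$ at time $N$ and $b$ at time $N+1$. For $\theta\ge0.9$, independence makes each risk an average of admissible risks. For $\theta<0.9$, the switch has probability at most $400/N$, which fits within the unused risk for large $N$. Taking $N=\lceil\sqrt T\rceil$ gives regret $O(\sqrt T)$ at $\theta=1$. The linear regret is thus caused by the dependence that two moments leave open.

### B. Half-space constraints

**Theorem 2** *(Lower bound of order $T^{3/4}$).* Consider the system of Section III-B. Let $T\ge4$, $\alpha=T^{-1/8}$ and $\theta^\pm=(\alpha,\pm\alpha^2)$. Every safe controller satisfies

$$\tfrac12\big(\mathcal R_T(\pi,\theta^+)+\mathcal R_T(\pi,\theta^-)\big)\ge0.3\,T^{3/4}-740 .$$

The two parameters are only $2\alpha^2$ apart, but they call for feedback gains that are $2\alpha$ apart. The proof lets the noise imitate the wrong parameter, and then exposes the wrong gain with a disturbance of order $1/\alpha$.

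*Proof.* Put $\sigma^2=(1+\alpha^2)^2+1\in[2,5]$.

*(i) Benchmark.* At $\theta^\pm$, choose $a_k=0$, $b_k=\mp\alpha z_k$ and $20+s_k=7\sigma$. In steady state, $y\pm r$ has variance $\sigma^2$, and $y\mp r$ has variance $4\alpha^2+(1-\alpha^2)^2+1=\sigma^2$. Both have zero mean, so the policy is admissible and

$$J^*(\theta^\pm)\le49\sigma^2+\alpha^2/10 .$$

*(ii) Cost of the margin.* Fix $1\le k\le T-3$. Let $h=(w_0,\dots,w_{k-1})$ and $S=20+s_{k-1}$. At $\theta^\pm$, equation (8) gives

$$y_{k+2}\pm r_{k+2}=f^\pm+\sigma\xi,\qquad f^\pm=b_k+(1+\alpha^2)a_k\pm\alpha z_k, \tag{12}$$

where $\sigma\xi=(1+\alpha^2)[w_k]_1\pm[w_{k+1}]_2$. At each of the two parameters, $S$ and $f^\pm$ are Borel functions of $h$. Every standardized law of $(h,\xi)$ extends to one of $W$, by taking independent Gaussians in the orthogonal directions.

By (9), Lemma 2 therefore applies. It gives nonnegative quadratic polynomials $\chi^\pm$ such that, at $\theta^\pm$,

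$$\chi^\pm(h)\le\tfrac14\ \Longrightarrow\ |f^\pm|\le S, \tag{13}$$

$$e_k^\pm:=\mathbb E_{\theta^\pm}S^2-49\sigma^2\ge784\,\sigma^2\bar\chi^\pm\ge1568\,\bar\chi^\pm . \tag{14}$$

Let $V=\mathbb E_{\theta^-}\sum_{j<T}a_j^2$. We discard nonnegative cost terms, including the last three margin costs, and use $49\sigma^2\le245$ and $\alpha^2T=T^{3/4}$. This gives

$$\mathcal R_T(\pi,\theta^+)+\mathcal R_T(\pi,\theta^-)\ge V+\sum_{k=1}^{T-3}(e_k^++e_k^-)-0.2\,T^{3/4}-1470. \tag{15}$$

Since $e_k^\pm\ge0$, the theorem follows if $V>T^{3/4}$. Assume therefore that $V\le T^{3/4}=\alpha^{-6}$. It suffices to show, for each $k$, that

$$e_k^++e_k^-\ge0.8\,\alpha^2 . \tag{16}$$

We may assume $e_k^-\le1$, so that $\mathbb E_{\theta^-}S^2\le246$.

*(iii) One trajectory with two explanations.* Run the system at $\theta^-$ with Gaussian noise up to $x_k$. Then add to $[w_{k-1}]_1$ the amount $(|S|+1)/\alpha$, with the sign of $z_k$. Call the resulting noise history $h^-$. The margin $S$ is unchanged, because it was chosen before $w_{k-1}$ was observed. The new state satisfies $\alpha|z_k|>|S|$.

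Obtain $h^+$ from $h^-$ by subtracting $2\alpha^2z_j$ from $[w_j]_2$ for every $j<k$. By induction, $h^+$ at $\theta^+$ produces the same states $x_0,\dots,x_k$ as $h^-$ at $\theta^-$, and hence the same inputs. By (12), $\max(|f^+|,|f^-|)\ge\alpha|z_k|>S$. Thus (13) implies

$$\chi^+(h^+)+\chi^-(h^-)>\tfrac14\quad\text{almost surely}. \tag{17}$$

The added disturbance has $L^2$ norm at most $17/\alpha$, so $\|(1,h^-)\|_*\le18/\alpha$. Since $z_0=0$ and $z_j=a_{j-1}+[w_{j-1}]_1$ for $1\le j<k$, we also have

$$\|h^+-h^-\|_*\le2\alpha^2(\sqrt V+1)\le4/\alpha .$$

Taking expectations in (17) and applying (11) gives $\frac14\le(22/\alpha)^2(\bar\chi^++\bar\chi^-)$. By (14), $e_k^++e_k^-\ge1568\,\alpha^2/1936$, which proves (16). ∎

**Theorem 3** *(Matching upper bound).* Consider (1) with half-space constraints under Assumptions 1 and 2, and fix $H$. There are constants $C_0$ and $C$, independent of $T$, such that Algorithm 1 is safe and

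$$\sup_{\theta\in\Theta}\mathcal R_T(\pi,\theta)\le C\,T^{3/4}.$$

The bound also holds if (4) is evaluated for independent standardized $w_k$ with uniformly bounded fourth moments, with $C$ depending on that bound.

*Proof.* See Appendix A. ∎

**Remark 2 (Risk allocation).** A joint constraint can be replaced by half-space constraints through Boole's inequality, as suggested in [1]. For a fixed allocation of risk under which Assumption 1 holds, Theorem 3 gives sublinear regret against the optimum for that allocation. In Section III-A, the baseline and (6) are each certified by Boole's inequality, but with different allocations. Theorem 1 therefore shows that the allocation itself cannot in general be adapted safely.

**Remark 3 (Randomized controllers).** By averaging, both lower bounds extend to randomized controllers that are safe for almost every value of their random seed. They do not cover controllers whose safety relies on a seed that is hidden from the noise.

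## V. Conclusions

We determined how far deterministic learning can improve, in the worst case, on stochastic control with a two-moment safety guarantee, given a strictly safe baseline and an exciting input. With joint state and input constraints, a constant excess cost per step can persist however accurately the model is estimated. With half-space constraints, the excess cost per step over finite-memory affine policies can be reduced to order $T^{-1/4}$, and this order is optimal. The corresponding rates for nonsingular noise and for controllers with hidden randomization are not settled here.

## Appendix

### A. Proof of Theorem 3

We treat two cases together. For safety, $W$ has any standardized law and $\nu=1$. For performance, the $w_k$ are independent with bounded fourth moments and $\nu=2$. In both cases, $\|l^\top W\|_{L^{2\nu}}\le C\|l\|$ for every deterministic $l$. To define steady-state processes, we extend the noise to negative times by independent standard Gaussians. Until the last step, constants $C$ are independent of $T$, $k$, $\theta$ and $C_0$.

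By Assumption 1, the impulse responses from $v$ and $w$ to $\zeta$ are bounded by $C\rho^j$ at lag $j$, for some $\rho<1$.

*Step 1: Estimation.* Let $\Delta=\|\hat\theta-\theta\|$, and let $\bar w_j$ be the noise averages corresponding to step 2 of Algorithm 1. Since $\bar d_j=D(\bar\zeta_j)\theta+B_w\bar w_j$, optimality of $\hat\theta$ gives

$$\sum_j\|D(\bar\zeta_j)(\hat\theta-\theta)\|^2\le4\sum_j\|B_w\bar w_j\|^2 .$$

The matrix in Assumption 2 is continuous in $\theta$, and hence uniformly positive definite. Replacing $\bar\zeta_j$ by $\zeta_j^\circ$ and using boundedness of $\Theta$, we obtain

$$\Delta\le C\sum_{j<L}\big(\|\bar w_j\|+\|\bar\zeta_j-\zeta_j^\circ\|\big).$$

Each vector on the right is a deterministic term of size $O(1/N)$ plus a linear function of $w_0,\dots,w_{N-1}$ with coefficients of size $O(1/N)$. With $M=M_\eta(\theta)$, this and Lemma 3 give

$$\|\Delta\|_{L^{2\nu}}\le CN^{-1/2}\le C\eta^{3/2},\qquad \|\hat M-M\|_{L^{2\nu}}\le C\eta. \tag{18}$$

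*Step 2: Residuals.* Let $\zeta_j^{\rm b}$ be the baseline trajectory under the same noise, so that $\|\zeta_j^{\rm b}\|_{L^{2\nu}}\le C$. The projection ensures $\|v_j\|\le C/\eta$. Hence $\|\zeta_j\|\le\|\zeta_j^{\rm b}\|+C/\eta$ on every path.

Before projection, the residual equals $w_j+B_w^\dagger D(\zeta_j)(\theta-\hat\theta)$. Since $\Delta$ is bounded,

$$\|\tilde w_j\|\le\|w_j\|+C\|\zeta_j^{\rm b}\|+C\Delta/\eta .$$

By (18), this is bounded in $L^{2\nu}$. So is $v_j$, and stability gives $\|\zeta_j\|_{L^{2\nu}}\le C$.

The projection is nonexpansive and moves $w_j$ by at most $\eta\|w_j\|^2$. Therefore $\|\tilde w_j-w_j\|\le C\Delta\|\zeta_j\|+\eta\|w_j\|^2$. Hölder's inequality and (18) now give

$$\|\tilde w_j-w_j\|_{L^\nu}\le C\eta,\qquad\text{and}\qquad \|\hat M[\tilde w]_j-M[w]_j\|_{L^\nu}\le C\eta\ \text{ for } j\ge N.$$

No independence between $\hat\theta$ and later noise is used here.

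*Step 3: Comparison with a fixed policy.* Let $k>2N$. For $N\le j\le k$ we have $|\lambda_j-\lambda_k|\le\eta(k-j)$, and so

$$\|v_j-\lambda_kM[w]_j\|_{L^\nu}\le C\eta\,(1+k-j).$$

Sum these differences against the impulse response. Times before $N$ contribute at most $C\rho^N\le C\eta$. Hence

$$\|\zeta_k-\zeta_k^{\lambda_kM}\|_{L^\nu}\le C\eta. \tag{19}$$

*Step 4: Safety.* For $k\le2N$, the scaling of $v^\circ$ gives $F_i\zeta_k\le F_i\zeta_k^{\rm b}+\gamma$, and Assumption 1 gives (2).

Let $k>2N$. Convexity of $g_i$ and Lemma 3 give $g_i(\lambda_kM,\theta)\le(C-C_0\gamma)\eta$. Suppose that $\mathcal V=\{F_i\zeta_k>1\}$ has probability $p>\epsilon_i$. For $X=F_i\zeta_k^{\lambda_kM}$, the Cauchy–Schwarz inequality gives

$$\mathbb E[X\mid\mathcal V]-\mathbb EX=\frac{\operatorname{Cov}(X,1_{\mathcal V})}{p}\le\kappa_i\sqrt{\operatorname{Var}X}.$$

Combining this with (10) and with (19) for $\nu=1$, we find

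$$1<\mathbb E[F_i\zeta_k\mid\mathcal V]\le1+(C-C_0\gamma)\eta+C\eta/\epsilon_i .$$

This is impossible once $C_0$ is a sufficiently large constant. The controller is therefore safe.

*Step 5: Cost.* Fix this $C_0$. For $k\ge2N+1/\eta$, we have $\lambda_k=1-C_0\eta$. Since $\ell$ is quadratic, (19) for $\nu=2$ and Lemma 3 give

$$\mathbb E\,\ell(\zeta_k)\le J(\lambda_kM,\theta)+C\eta\le J^*(\theta)+C\eta .$$

Each earlier step costs at most $C$ by Step 2. The regret is thus at most $C(N+1/\eta+T\eta)=O(T^{3/4})$. ∎

### B. Lemmas

**Lemma 1** *(Moment duality [9]).* If a Borel set $\mathcal V$ has probability at most $\epsilon$ under every standardized law, there is a quadratic polynomial $q\ge1_{\mathcal V}$ with $\bar q\le\epsilon$. Every nonnegative quadratic polynomial satisfies (11).

*Proof.* The supremum of $\Pr(\mathcal V)$ over laws with given first and second moments is a bounded concave function of these moments. The point $(0,I)$ is interior to its domain, so the function has an affine majorant that is exact there. This majorant is the expectation of a quadratic polynomial $q$. Evaluating it at point masses gives $q\ge1_{\mathcal V}$.

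A nonnegative quadratic polynomial has the form $q(h)=(1,h)^\top X(1,h)$, with $X\succeq0$ and $\operatorname{tr}X=\bar q$. Diagonalizing $X$ gives (11). ∎

**Lemma 2** *(Price of a two-sided margin).* Let $S(h)$ and $f(h)$ be real Borel functions, and let $\sigma>0$. Suppose that each of the events $\{f+\sigma\xi>S\}$ and $\{-f-\sigma\xi>S\}$ has probability at most $1/50$ under every standardized law of $(h,\xi)$. Then there is a nonnegative quadratic polynomial $\chi(h)$ such that

1. $|f(h)|\le S(h)$ whenever $\chi(h)\le1/4$;
2. $\mathbb E\,S^2\ge49\sigma^2(1+16\bar\chi)$ under every standardized law of $h$.

*Proof.* By scaling, assume $\sigma=1$. Put $t_1=S-f$ and $t_2=S+f$. By Lemma 1 and the symmetry $\xi\mapsto-\xi$, there are quadratic polynomials $q_j\ge1_{\{\xi>t_j(h)\}}$ with $\bar q_j\le1/50$.

The coefficient of $\xi^2$ in $q_j$ is positive. Otherwise, nonnegativity would make $q_j$ independent of $\xi$, and then $q_j\ge1$ everywhere. Completing the square gives

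$$q_j=(\xi+\beta_j+l_j^\top h)^2/\omega_j^2+\psi_j(h),$$

where $\omega_j>0$ and $\psi_j\ge0$ is quadratic. Define $\chi_j=(l_j^\top h)^2/\omega_j^2+\psi_j$ and $\chi=\chi_1+\chi_2$. Then

$$(1+\beta_j^2)/\omega_j^2+\bar\chi_j\le1/50. \tag{20}$$

If $\chi(h)\le1/4$, then $q_j(h,0)\le2/50+2\chi_j(h)<1$. Hence $t_j(h)\ge0$ for both $j$, which is the first claim.

Put $d_j=\omega_j-\beta_j$. By (20), $d_j\ge\omega_j/2$. Wherever $\psi_j<1$, the interval $\{\xi:q_j<1\}$ lies below $t_j$, so

$$t_j\ge\omega_j\sqrt{1-\psi_j}-\beta_j-l_j^\top h\ge d_j(1-2\psi_j)-l_j^\top h .$$

We claim that, for every $h$,

$$2|S|\ge\sum_{j=1}^2\big(d_j(1-3\chi)-l_j^\top h\big). \tag{21}$$

If $\chi<1$, this follows by adding the two preceding bounds. If $\chi\ge1$, then $|l_j^\top h|\le\omega_j\sqrt\chi\le2d_j\chi$, so the right side of (21) is nonpositive.

For $c\ge1$, the Cauchy–Schwarz inequality gives $c\sqrt{1+\beta^2}-\beta\ge\sqrt{c^2-1}$. Applying this to (20) yields

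$$d_j\ge\Big(\frac{50}{1-50\bar\chi_j}-1\Big)^{1/2}\ge\frac7{\sqrt{1-50\bar\chi_j}}\ge7(1+25\bar\chi_j).$$

Take expectations in (21). Since $\bar\chi\le1/25$,

$$\mathbb E|S|\ge7(1-3\bar\chi)(1+12.5\,\bar\chi)\ge7(1+8\bar\chi).$$

The second claim follows from $\mathbb ES^2\ge(\mathbb E|S|)^2$. ∎

**Lemma 3** *(Smoothed policy).* In the setting of Section III-C, $g_i(0,\theta)\le-\gamma$ and $M^*$ is well defined. For $0<\eta\le1$, the map $M_\eta$ is bounded uniformly in $\eta$, and for all $\theta,\theta'\in\Theta$,

$$g_i(M_\eta(\theta),\theta)\le C\eta,\qquad J(M_\eta(\theta),\theta)\le J^*(\theta)+C\eta,$$

$$\|M_\eta(\theta)-M_\eta(\theta')\|\le C\eta^{-1/2}\|\theta-\theta'\|.$$

*Proof.* Sharpness of Cantelli's inequality and Assumption 1 give $\kappa_i\sqrt{\operatorname{Var}(F_i\zeta_k)}\le1-\gamma$ under the baseline. Letting $k\to\infty$ gives $g_i(0,\theta)\le-\gamma$.

Each $g_i$ is convex in $M$. The form $\|x\|_Q^2+\|u\|_R^2$ dominates a positive multiple of $\|u-Kx\|^2$, so $J$ is strongly convex in $M$, uniformly in $\theta$. Thus $M^*(\theta)$ exists and is unique. It lies in a fixed ball, because its cost is at most $J(0,\theta)$. On this ball, $J$ and $g_i$ are Lipschitz in $(M,\theta)$, since the impulse responses and their derivatives in $\theta$ decay geometrically.

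The next step is a standard perturbation argument [10]. Let $\delta=\|\theta-\theta'\|$. For $t=\min(1,C\delta)$ with $C$ large enough, convexity shows that $(1-t)M^*(\theta')$ is admissible at $\theta$. Its cost there is at most $J^*(\theta')+C\delta$. By symmetry, $J^*$ is Lipschitz, so this policy is within $C\delta$ of optimal at $\theta$. Strong convexity then gives

$$\|M^*(\theta)-M^*(\theta')\|\le C\sqrt\delta .$$

The policy $M_\eta(\theta)$ is an average of policies $M^*(\theta')$ with $\theta'\in\Theta$ and $\|\theta'-\theta\|\le\eta$. Each of them satisfies the stated bounds on $g_i$ and $J$, and by convexity so does their average. Finally, if $\varphi_\eta$ is the mollifier, then

$$\nabla M_\eta(\theta)=\int\big(M^*(\theta')-M^*(\theta)\big)\,\nabla\varphi_\eta(\theta-\theta')^\top\,d\theta' ,$$

whose norm is at most $C\eta^{1/2}\eta^{-1}$. ∎
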